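# On the Best Social Cost of Non-Cooperative Linear Quadratic Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close non-cooperative agents can come to the social optimum in a finite-horizon linear quadratic Gaussian mean field game when they observe each other's states. We identify all large-population limits of the expected mean trajectory and the average cost at closed-loop Nash equilibria. They form the epigraph of an explicit convex functional, obtained from the cooperative social cost by replacing a square with a Gaussian tail function. The limit set is the same for exact equilibria and for $\epsilon$-Nash equilibria, even in bounded strategies. The best equilibrium therefore solves a convex social welfare problem in the limit, and it strictly improves on every inefficient mean field equilibrium. For small noise $\sigma$, its loss relative to cooperation is of order $\sigma^2\log(1/\sigma)$, while the loss of the mean field equilibrium does not depend on $\sigma$.

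## I. Introduction

Mean field games replace the interactions in a large population by the response of one agent to an aggregate [1], [2]. A basic question is how the resulting cost compares with what the agents could achieve by cooperating [3].

Li, Zhang and Zhao [4], [5] considered costs of the form $V(x_i,u_i)+F(m)\cdot x_i+G(m)$, where $m$ is the population mean. They showed that the mean field equations are the optimality conditions of a modified welfare problem, in which $G$ plays no role. For the actual sum of the costs, the mean field equilibrium is usually inefficient [6], [7], and remedies based on changing the costs have been proposed [8].

These works measure non-cooperative behavior by the mean field equilibrium. Convergence theorems support this choice for regular Markov equilibria [9], [10], and for history-dependent equilibria when the action set is compact [11]–[13]. Lacker and Le Flem [12] allow unbounded costs, but point out that they could not remove compactness, which excludes the linear quadratic model. Other limits are known in ergodic games [14], [15], where any finite period of play is costless. In repeated games with individual noise and bounded payoffs, cooperation in a large population requires very patient agents [16].

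This paper settles the efficiency question for linear quadratic games with a fixed horizon and fixed nondegenerate noise. There are three contributions. First, we show that the agents can enforce arbitrary positive fines on one another in an exact equilibrium, without transfers or a coordinator. Second, we find all limits of the expected mean trajectory and the average cost. Every finite-energy trajectory occurs, so the convergence theorem of [12] fails for unbounded actions. Third, we obtain the limiting cost of the best equilibrium as the value of an explicit convex problem.

Several ideas are borrowed. Promised costs are used as state variables as in [17], [18], and rare large penalties go back to [19]. Our fines have the separable form of [20] and the all-or-nothing shape of [21]. The lower bound uses the principle that few agents can influence a common quantity [11], [16], together with an Itô argument modeled on a proof of Gaussian isoperimetry [22].

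Section II formulates the problem. Section III constructs the fines, and Section IV proves the main theorem. Section V studies the best equilibrium, and Section VI works out two examples.

## II. Problem Formulation

### A. The Mean Field Game

There are $N\ge2$ agents with states and controls in $\mathbb R^d$, driven by independent standard Brownian motions:
$$dx_i=(Ax_i+u_i)\,dt+\sigma\,dB_i,\qquad x_i(0)=x_0. \tag{1}$$
Let $m=\frac1N\sum_i x_i$. Agent $i$ minimizes $J_i=\mathbb E\,\mathcal C_i$, where
$$\mathcal C_i=\int_0^T\Big(f(x_i,m)+\tfrac12|u_i|^2\Big)dt,\qquad f(x,m)=\tfrac12x^\top Qx+F(m)\cdot x+G(m).$$
We write $\bar J=\frac1N\sum_iJ_i$, and $\|\cdot\|$ is the norm of $L^2(0,T)$.

**Assumption 1.** (i) $\sigma>0$. (ii) $Q$ is symmetric, $F$ is affine, and $G$ is a quadratic polynomial with positive definite Hessian. (iii) $f\ge0$.

It follows that $f$ is convex and that $|m|^2\le C(1+|x|^2+f(x,m))$ for some $C$.

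A *strategy* is a progressively measurable function of the path of $x=(x_1,\dots,x_N)$, whose filtration is $\mathcal F_t$. Controls are not observed. An *outcome* of a profile $u$ is the law of a weak solution of (1) with $\|u\|<\infty$ almost surely. Let $P^0$ be the outcome of $u=0$. We use these standard facts [23]–[25].

- **(G1)** A profile has at most one outcome, and it is absolutely continuous with respect to $P^0$. Every such absolutely continuous law is an outcome. Under an outcome, every martingale is a constant plus a stochastic integral with respect to $(B_1,\dots,B_N)$.
- **(G2)** If $u,u'$ have outcomes $P,P'$ and $P$ is equivalent to $P^0$, the relative entropy satisfies $\sigma^2H(P'|P)=\frac12\mathbb E'\|u'-u\|^2$.

**Definition 1.** A profile $u$ with an outcome and finite costs is an *$\epsilon$-Nash equilibrium* if $J_i(u)\le J_i(u_i',u_{-i})+\epsilon$ for all $i$ and all $u_i'$ such that $(u_i',u_{-i})$ has an outcome. It is a *Nash equilibrium* if $\epsilon=0$. It is *regular* if $u$ and all the profiles $(0,u_{-i})$ have outcomes equivalent to $P^0$.

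Against a regular profile, every bounded deviation has an outcome by Girsanov's theorem. Moreover, no deviation can reach an event of equilibrium probability zero. A regular equilibrium thus cannot rest on threats that are never carried out.

### B. Examples

*1) Tracking.* The cost $f=\frac12|x-\gamma m-\eta|^2$ with $\gamma\ne0$ gives the finite-horizon version, with identical agents, of the model in [2], [4].

*2) A public good.* The cost $f=\frac12|m-\eta|^2$ describes agents who share a target for the mean but pay for their own effort.

### C. The Social Welfare

For a deterministic $z\in L^2$, define $\Pi$ and $s^z$ by
$$-\dot\Pi=A^\top\Pi+\Pi A-\Pi^2+Q,\qquad -\dot s^z=(A-\Pi)^\top s^z+F(z),$$
with zero terminal values. For a single agent, Itô's formula applied to $\frac12x^\top\Pi x+s^z\cdot x$ gives
$$\int_0^T\!\Big(f(x,z)+\tfrac12|u|^2\Big)dt=J^{\rm br}(z)+\tfrac12\|u+\Pi x+s^z\|^2+\sigma\!\int_0^T\!(\Pi x+s^z)\cdot dB, \tag{2}$$
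where
$$J^{\rm br}(z)=\tfrac12x_0^\top\Pi(0)x_0+s^z(0)\cdot x_0+\int_0^T\Big(G(z)-\tfrac12|s^z|^2+\tfrac{\sigma^2}2\operatorname{tr}\Pi\Big)dt. \tag{3}$$
Thus the best response to $z$ is $-\Pi x-s^z$, with cost $J^{\rm br}(z)\ge0$. As a partial minimum of a convex functional, $J^{\rm br}$ is convex.

Let $\mathcal M=\{z\in H^1(0,T;\mathbb R^d):z(0)=x_0\}$. To have mean $z\in\mathcal M$, an agent must add to its best response an effort with expectation
$$a^z=\dot z-(A-\Pi)z+s^z.$$
The trajectory $z$ is a *mean field equilibrium* if $a^z=0$. Cooperative agents can produce $z$ at the cost
$$J^{\rm co}(z)=J^{\rm br}(z)+\tfrac12\|a^z\|^2=\int_0^T\Big(f(z,z)+\tfrac12|\dot z-Az|^2+\tfrac{\sigma^2}2\operatorname{tr}\Pi\Big)dt. \tag{4}$$
The second equality follows from (2) without noise. This functional is strongly convex on $\mathcal M$, and its minimizer $z^{\rm co}$ is the social optimum.

To define the non-cooperative counterpart, let $\xi$ be standard normal. Set $\Psi(0)=0$ and
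$$\Psi\big(\mathbb E[\xi\mid\xi>k]\big)=-\log P(\xi>k),\qquad k\in\mathbb R.$$
We will show that the least equilibrium cost of producing $z$ is
$$\boxed{\,J^{\rm nc}(z)=J^{\rm br}(z)+\sigma^2\,\Psi\big(\|a^z\|/\sigma\big).\,} \tag{5}$$

**Lemma 1.** The function $\psi=\Psi^{-1}$ is an increasing, strictly concave bijection of $[0,\infty)$. On $(0,\infty)$ it satisfies $\psi'-\psi''=1/\psi$ and $\psi\psi'<1$. Moreover, $\Psi(y)>y^2/2$ for $y>0$, $\Psi(y)=o(y)$ as $y\to0$, and
$$\Psi(y)=\tfrac12y^2+\log y+\tfrac12\log2\pi-1+o(1)\qquad(y\to\infty).$$

*Proof.* Let $r=-\log P(\xi>k)$. Then $dr/dk=\psi$ and $d\psi/dk=\psi(\psi-k)$. Hence $\psi'=\psi-k>0$ and $\psi''=\psi'-1/\psi$. Also $1-\psi\psi'=\operatorname{Var}(\xi\mid\xi>k)>0$, which gives $\psi''<0$ and $\psi(r)^2/2<r$. As $k\to-\infty$, $\psi'\to\infty$, so $\Psi'(0)=0$. Finally, $r=k^2/2+\frac12\log2\pi+\log\psi$, and $\psi=k+1/k+O(k^{-3})$ as $k\to\infty$. ∎

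Dividing states and controls by $\sigma$ and costs by $\sigma^2$, we assume $\sigma=1$ in Sections III and IV.

## III. Constructing Equilibria with Prescribed Fines

This section shows that any positive amounts can be added to the agents' costs near the end of the game. An agent pays by wasting control energy. If it appears not to pay, another agent moves the mean. We start from the usual linear equilibrium.

**Lemma 2.** There are $\delta_0\in(0,\min(1,T)]$ and $C_0$, independent of $N$, and functions $v_i(t,x)\ge0$ on $[T-\delta_0,T]$ with the following properties. The feedback $u_k^*=-\nabla_kv_k$ is the same affine function of $(x_k,m)$ for all $k$, and
$$\partial_tv_i+\tfrac12\Delta v_i+\sum_k(Ax_k+u_k^*)\cdot\nabla_kv_i+\tfrac12|u_i^*|^2+f(x_i,m)=0, \tag{6}$$
$$v_i\le C_0(T-t)(1+|x_i|^2+|m|^2),\qquad|\nabla_kv_i|\le C_0(1+|x|).$$

*Proof.* Take $v_i=p(t,x_i,m)$, with $p$ a quadratic polynomial vanishing at $T$. Then $u_k^*=-(p_x+p_m/N)(t,x_k,m)$, whose average over $k$ is affine in $m$. So (6) is an ordinary differential equation for the coefficients of $p$, polynomial in these coefficients and in $1/N$. It has a solution of size $O(T-t)$ on an interval independent of $N$. By Itô's formula, $v_i$ is the remaining cost under $u^*$, so it is nonnegative. ∎

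Fix $N$, a time $\tau\in[T-\delta_0,T)$, and $\mathcal F_\tau$-measurable fines $D_k(\tau)\in(0,\infty)$. In the rest of this section we condition on $\mathcal F_\tau$, so $x(\tau)$ and the fines are constants. Fix a unit vector $\mathbf e\in\mathbb R^d$ and write $\partial_l=\mathbf e\cdot\nabla_l$. The strategies will be
$$u_k=u_k^*+b_k\mathbf e,\qquad b_k\ge0. \tag{7}$$
They use the observable processes
$$dW_k=\mathbf e\cdot\big(dx_k-(Ax_k+u_k^*)\,dt\big),\qquad d\hat W_k=dW_k-b_k\,dt.$$
If agent $k$ follows (7), then $\hat W_k$ is a Brownian motion. Each agent carries a debt $D_k(t)\ge0$, which will satisfy
$$dD_k=-\Big(\tfrac12b_k^2+\sum_{l\ne k}b_l\,\partial_lv_k\Big)dt-b_k\,d\hat W_k+\sum_{l\ne k}\theta_{kl}\,d\hat W_l \tag{8}$$
for suitable processes $\theta_{kl}$.

Let $\tau'=(\tau+T)/2$. Divide $[\tau,\tau')$ into rounds $n=1,2,\dots$, each with three slots of length $h_n=2^{-n}(\tau'-\tau)/3$. In round $n$, let $i\equiv n$ and $j\equiv n+1\pmod N$. Write $\bar t$ for the end of the current slot, and put $K_0=0$. Except as specified below, $b=0$ and the debts are constant.

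*1) Lottery.* If $D_i>1$, let $dD_i=(\bar t-t)^{-1/2}dW_j$ until $D_i$ reaches $1$ or twice its starting value.

*2) Test.* Put $X=e^{D_i}-1$ and $\rho_k=D_k/X$ for $k\ne i$. At the start of the slot, let $\rho=\min_{k\ne i}\rho_k$, and let $K_n$ be the least integer with
$$K_n\ge\max(2K_{n-1},D_i+1),\qquad\rho\,(e^{K_n}-1)\ge8K_n/h_n.$$
With
$$\nu(t)=\frac{\rho}{4C_0\sqrt{h_n(\bar t-t)}\,\big(1+\max_{[\tau,t]}|x|\big)},$$
let
$$b_i=\nu(1-e^{-D_i}),\quad dD_i=\tfrac12b_i^2dt-b_i\,dW_i,\quad\dot\rho_k=-\nu e^{-D_i}\partial_iv_k,\quad D_k=\rho_kX.$$
If $D_i$ reaches $K_n$ before $\bar t$, the test stops and is *failed*. Otherwise it is *passed*: the whole procedure ends, and $b=D=0$ from $\bar t$ on.

*3) Penalty.* Let $b_j=\sqrt{K_n}/h_n$, and let the debts follow (8) with $\theta=0$. Stop at $\bar t$, or earlier if some debt has changed by half of its value at the start of the slot.

Let $t_n$ be the starting time of the third slot of round $n$.

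**Lemma 3.** (i) The debts are bounded on each $[\tau,t_n]$. After a failed test in round $n$,
$$D_i(t_n)=K_n,\qquad D_k(t_n)\ge4K_n/h_n\quad(k\ne i). \tag{9}$$
(ii) $P^0$-almost surely, the procedure ends after finitely many rounds, $\|b\|<\infty$, and the debts are continuous and satisfy (8).

(iii) If all agents follow (7), or one uses the zero control and the others follow (7), there is an outcome equivalent to $P^0$.

*Proof.* During a test, $\int\nu|\partial_iv_k|\,dt\le\rho/2$. So each $\rho_k$ changes by at most $\rho/2$, which gives (9). By induction, at the start of each slot that is reached, the debts lie between positive constants depending only on the slot and the initial data. They are also bounded above within the slot. This proves (i).

For (ii), we work under the outcome of $u^*$. It is equivalent to $P^0$ because $u^*$ is affine, and under it the $W_k$ are Brownian motions. The lottery stops before $\bar t$ and leaves $D_i\le1$ with probability at least $1/2$.

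During a test, Itô's formula gives, with $Y=e^{-D_i}$,
$$dY=Yb_i\,dW_i=\nu Y(1-Y)\,dW_i,\qquad dX=-\nu X\,d\hat W_i.$$
The first equation has a unique solution, which stays in $(0,1)$ before $\bar t$. The second yields (8) with $\theta_{ki}=-\nu D_k=-\rho_ke^{D_i}b_i$.

The stopped martingale $Y$ lies in $[e^{-K_n},1]$, so it converges and has finite quadratic variation. Thus $b_i$ and $\theta_{ki}$ are square integrable in time. Since $\int^{\bar t}\nu^2dt=\infty$, a passed test has $Y\to1$, and all debts tend to zero. If the test starts with $D_i\le1$, it is passed with probability at least $e^{-D_i}-e^{-K_n}\ge e^{-1}(1-e^{-1})>1/5$. Each round therefore ends the procedure with conditional probability at least $1/10$. This proves (ii).

For (iii), let $\mathcal A\ne\emptyset$ be the set of agents following (7). Let $P^*$ be the outcome when they use $u^*$ and the remaining agent, if any, uses zero. It is equivalent to $P^0$. Let $L$ be the stochastic exponential of $\sum_{k\in\mathcal A}\int b_k\,dW_k$.

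In each slot at most one $b_k$ is nonzero, and for this $k$ we have $b_k\,dW_k-\frac12b_k^2dt=-dD_k$. Hence $L$ is a bounded $P^*$-martingale on $[\tau,t_n]$. Under $L_{t_n}P^*$, the process $X$ is a bounded martingale during each test of an agent in $\mathcal A$ up to time $t_n$. Such a test, with threshold $K$, is failed with conditional probability at most $(e^{D_i}-1)/(e^K-1)\le1/e$. It follows that
$$\mathbb E^*L_T\ge\mathbb E^*[L_{t_n};\text{ the procedure has ended by }t_n]\to1.$$
By (ii), $L_T>0$. So $L_TP^*$ is the required outcome. ∎

The next lemma shows that an agent cannot postpone payment indefinitely at finite cost.

**Lemma 4.** Suppose that all agents other than $i$ follow (7), and that agent $i$ has finite expected cost on $[\tau,T]$. Then $\mathbb E\sup_{[\tau,T]}|x|^2<\infty$ and $\sum_{n\equiv i}\mathbb ED_i(t_n)<\infty$.

*Proof.* Finite cost makes $\sup|x_i|$ square integrable. By Assumption 1, it also gives $\mathbb E\int_\tau^T|m|^2dt<\infty$. Summing (1) over $k\ne i$,
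$$d(Nm-x_i)=\ell(t,x_i,m)\,dt+\mathbf e\sum_{k\ne i}b_k\,dt+\sum_{k\ne i}dB_k,$$
where $\ell$ is affine with bounded coefficients. Integrate from $\tau$ to $t$ and average over $t\in[\tau',T]$, where $b=0$. This shows that $\beta=\sum_{k\ne i}\int_\tau^Tb_k\,dt$ is square integrable. Since every $b_k$ is nonnegative, Gronwall's inequality shows that $\sup|x|$ is square integrable. So is
$$\Xi=\beta+2C_0(1+\sup|x|).$$

Suppose that agent $i$ fails its test in round $n$. The penalty slot ends in one of three ways.

- It runs to completion. Then $\sqrt{K_n}\le\beta\le\Xi$.
- It is stopped by a debt $D_k$ with $k\ne j$. By (8) and (9), $K_n/2\le C_0(1+\sup|x|)\sqrt{K_n}$, so again $\sqrt{K_n}\le\Xi$.
- It is stopped by $D_j$. Put $E_n=K_n/h_n\ge1$. The drift moves $D_j$ by at most $E_n/2$, so by (9), $|\int b_j\,d\hat W_j|$ must reach $3E_n/2$. This martingale has variance at most $E_n$. By Doob's inequality, the conditional probability of this case is at most $4/9$.

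Thus $P(K_n\le\Xi^2\mid\mathcal F_{t_n})\ge1/2$ after a failure in round $n$. Without such a failure, $D_i(t_n)=0$. Summing over the rounds that are reached and using $K_n\ge2K_{n-1}$,
$$\sum_{n\equiv i}\mathbb ED_i(t_n)\le2\,\mathbb E\sum_nK_n1_{\{K_n\le\Xi^2\}}\le4\,\mathbb E\,\Xi^2.\qquad∎$$

**Theorem 1.** If all agents other than $i$ follow (7) on $[\tau,T]$, then under any outcome
$$\mathbb E\Big[\int_\tau^T\Big(f(x_i,m)+\tfrac12|u_i|^2\Big)dt\,\Big|\,\mathcal F_\tau\Big]\ge v_i(\tau,x(\tau))+D_i(\tau).$$
Equality holds if agent $i$ also follows (7).

*Proof.* Write $u_i=u_i^*+w$ and
$$M_t=\int_\tau^t\Big(f(x_i,m)+\tfrac12|u_i|^2\Big)dr+v_i(t,x(t)).$$
By (6), $M$ has drift $\frac12|w|^2+\sum_{l\ne i}b_l\partial_lv_i$. The process $\hat W_i$ has drift $\mathbf e\cdot w-b_i$. By (8), $M+D_i$ therefore has drift $\frac12|w-b_i\mathbf e|^2\ge0$.

We may assume that the cost is finite. By Lemmas 3 and 4, $\sup M$ is integrable and $D_i$ is bounded on $[\tau,t_n]$. Hence
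$$M_\tau+D_i(\tau)\le\mathbb EM_{t_n}+\mathbb ED_i(t_n).$$
Let $n\to\infty$ along $n\equiv i$. By Lemma 4, the right side tends to $\mathbb EM_{\tau'}$. This is at most $\mathbb EM_T$, because $b=0$ after $\tau'$. The inequality follows.

If agent $i$ follows (7), then $M+D_i$ is a nonnegative local martingale, and hence a supermartingale. This gives the reverse inequality. ∎

**Remark 1.** The proof uses the growth of $G$, which is the term that drops out of the mean field equations in [4]. The strategies (7) are unbounded, and some deviations may have infinite expected cost. Lemma 7 below shows that bounded strategies suffice when an arbitrarily small $\epsilon$ is allowed.

## IV. Connection to Social Welfare Optimization

Formula (5) has a simple reading. An agent who must keep its path in an event, and otherwise responds optimally, pays an extra cost equal to minus the logarithm of the probability of that event under its best response. For a half-space, this gives $\Psi$. Theorem 1 lets the population enforce such a requirement. It remains to show that no cheaper incentive exists, for which we need two lemmas.

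For an integrable random variable $X$, let $Z_i[X]$ be the integrand of $dB_i$ in the martingale $\mathbb E[X|\mathcal F_t]$.

**Lemma 5.** At an $\epsilon$-Nash equilibrium, for $0<\theta\le1$,
$$P\big(\|u_i+Z_i[\mathcal C_i]\|\ge\theta\big)\le18\epsilon/\theta^2.$$

*Proof.* Let $g=u_i+Z_i[\mathcal C_i]$. Let $S$ be the first time at which $\int_0^t|g|^2dr$ or $|\int_0^tg\cdot dB_i|$ equals $1$, or $T$ if there is none. The deviation $u_i-g1_{[0,S]}$ has an outcome $P'$ with $e^{-3/2}\le dP'/dP\le e$.

By Girsanov's theorem, the path functional $\mathcal C_i$ of the original profile satisfies
$$\mathbb E'\mathcal C_i=J_i-\mathbb E'\int_0^Sg\cdot Z_i[\mathcal C_i]\,dt.$$
Localization can be removed because the density is bounded and $\int_0^S|g||Z_i[\mathcal C_i]|\,dt\le1+\|u_i\|$. The deviation therefore costs
$$\mathbb E'\mathcal C_i+\mathbb E'\int_0^S\Big(\tfrac12|g|^2-u_i\cdot g\Big)dt=J_i-\tfrac12\mathbb E'\int_0^S|g|^2dt.$$
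Hence $\mathbb E\int_0^S|g|^2dt\le2e^{3/2}\epsilon\le9\epsilon$. If $\|g\|\ge\theta$, then $\int_0^S|g|^2dt\ge\theta^2$ or $|\int_0^Sg\cdot dB_i|=1$. Markov's inequality and the Itô isometry finish the proof. ∎

**Lemma 6.** Let $a$ be progressively measurable with $r=\frac12\mathbb E\|a\|^2<\infty$, and let $g=a+Z_i[\frac12\|a\|^2]$. For $\delta,\theta\in(0,1)$,
$$\|\mathbb Ea\|\le\sqrt{1+\delta}\,\psi(r+\delta)+\frac{2\theta\sqrt r}{\psi(\delta)}+\sqrt{2r\,P(\|g\|\ge\theta)}.$$

*Proof.* Take a deterministic $\lambda$ with $\|\lambda\|=1$, and set
$$\Lambda_t=\delta+\int_t^T|\lambda|^2,\qquad R_t=\delta+\mathbb E\Big[\tfrac12\int_t^T|a|^2\,\Big|\,\mathcal F_t\Big].$$
The process $R$ has drift $-\frac12|a|^2$. Its quadratic variation has rate at least $|g-a|^2\ge|a|^2-2|a||g|$. Since $\psi''<0$, the drift of $\sqrt{\Lambda_t}\,\psi(R_t)+\int_0^t\lambda\cdot a$ is at most
$$\lambda\cdot a-\frac{\psi}{2\sqrt\Lambda}|\lambda|^2-\frac{\sqrt\Lambda}2(\psi'-\psi'')|a|^2+\sqrt\Lambda\,|\psi''|\,|a||g|.$$
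Because $\psi'-\psi''=1/\psi$, the first three terms have a nonpositive sum. Because $|\psi''|\le1/\psi$, the last is at most $\sqrt2|a||g|/\psi(\delta)$.

Let $S$ be the first time at which $\int_0^t|g|^2=\theta^2$, or $T$ if there is none. Localizing and using $\psi\ge0$, we obtain
$$\mathbb E\int_0^S\lambda\cdot a\,dt\le\sqrt{1+\delta}\,\psi(r+\delta)+2\theta\sqrt r/\psi(\delta).$$
The Cauchy–Schwarz inequality gives $\mathbb E\int_S^T\lambda\cdot a\,dt\le\sqrt{2rP(S<T)}$. Add these bounds and maximize over $\lambda$. ∎

We also record an approximation result for fixed $N$.

**Lemma 7.** Let $u$ be a regular Nash equilibrium and $z\in L^2$. There are bounded $\epsilon_n$-Nash equilibria $u^n$, with $\epsilon_n\to0$, for which the costs and $\mathbb E\|m-z\|^2$ converge to their values under $u$.

*Proof.* Switch $u$ off once $\int_0^t|u|^2$ reaches $K$, and then replace it by zero wherever $|u|>K'$. As $K'\to\infty$, the Girsanov densities converge in probability and are bounded in every $L^p(P^0)$. As $K\to\infty$, the switched-off controls and their states, driven by the original noise, converge in mean square to the original ones. A diagonal sequence $u^n$ has the stated convergence, and $\|u^n-u\|\to0$ in $P^0$-probability.

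Let $\bar P^n,\bar P$ be the outcomes of $(0,u^n_{-i})$ and $(0,u_{-i})$. Their densities converge in probability, so $\bar P^n\to\bar P$ in total variation. Suppose that, for some $\epsilon>0$ and along a subsequence, agent $i$ has deviations from $u^n$ with outcomes $P^n$ and costs
$$H(P^n|\bar P^n)+\mathbb E^n\int_0^Tf(x_i,m)\,dt\le J_i(u)-\epsilon.$$
The entropy bound makes $dP^n/dP^0$ uniformly integrable. A further subsequence converges weakly in $L^1(P^0)$ to the density of a law $P'$.

For $k\ne i$, the process $x_k-x_0-\int(Ax_k+u_k^n)\,dt$ is a $P^n$-Brownian motion. It converges uniformly in $P^0$-probability to the same expression with $u_k$. Passing to the limit in conditional characteristic functions shows that the latter is a $P'$-Brownian motion. By (G1), $P'$ is the outcome of some $(u_i',u_{-i})$. By (G2), the joint lower semicontinuity of $H$, and $f\ge0$, its cost is at most $J_i(u)-\epsilon$. This contradicts the Nash property. ∎

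We can now state the main result.

**Theorem 2.** Under Assumption 1, the following are equivalent for $z\in L^2$ and $c\in\mathbb R$.

(a) Along some sequence $N\to\infty$, there are $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$, $\|\mathbb Em-z\|\to0$ and $\bar J\to c$.

(b) $z\in\mathcal M$ and $c\ge J^{\rm nc}(z)$.

(c) There are regular Nash equilibria, one for every large $N$, with $\mathbb E\|m-z\|^2\to0$ and $\max_i|J_i-c|\to0$.

(d) For any prescribed $\epsilon_N>0$, the limits in (c) are attained by $\epsilon_N$-Nash equilibria in bounded strategies.

*Proof.* Lemma 7 gives (c)⇒(d), and (d)⇒(a) is immediate.

**(a)⇒(b).** Bounded average cost bounds $\frac1N\sum_i\mathbb E(\|u_i\|^2+\sup|x_i|^2)$. Let $s(t)=\mathbb E[s^m(t)|\mathcal F_t]$, where $s^m$ is defined path by path. Martingale representation gives
$$ds=-\big((A-\Pi)^\top s+F(m)\big)dt+\sum_k\zeta_k\,dB_k,\qquad\sum_k\mathbb E\|\zeta_k\|^2\le C,$$
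with $C$ independent of $N$. Put $a_i=u_i+\Pi x_i+s$. Let $\Gamma$ be the right side of (3) with $(z,s^z)$ replaced by $(m,s)$. It is common to all agents, and $\mathbb E|\Gamma|\le C$. The computation that gave (2) now gives
$$\mathcal C_i=\Gamma+\tfrac12\|a_i\|^2+\int_0^T\operatorname{tr}\zeta_i\,dt+\int_0^T(\Pi x_i+s)\cdot dB_i+\sum_k\int_0^Tx_i\cdot\zeta_k\,dB_k. \tag{10}$$
The stochastic integrals are martingales by the Burkholder–Davis–Gundy inequality.

Let $z_N=\mathbb Em$ and $r_N=\frac1{2N}\sum_i\mathbb E\|a_i\|^2$. Then $r_N$ is bounded, and $\frac1N\sum_i\mathbb Ea_i=a^{z_N}$. Since $\mathbb E\|s\|^2\le\mathbb E\|s^m\|^2$ and $J^{\rm br}$ is convex, we have $\mathbb E\Gamma\ge\mathbb EJ^{\rm br}(m)\ge J^{\rm br}(z_N)$. Averaging (10) yields
$$\bar J\ge J^{\rm br}(z_N)+r_N-O(N^{-1/2}). \tag{11}$$

Next let $g_i=a_i+Z_i[\frac12\|a_i\|^2]$. Applying $Z_i$ to (10),
$$g_i=\big(u_i+Z_i[\mathcal C_i]\big)-Z_i[\Gamma]-Z_i\Big[\int_0^T\operatorname{tr}\zeta_i\,dt\Big]-\zeta_i^\top x_i.$$
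Let $I$ be an independent, uniformly distributed index. We claim that for $i=I$, all four terms tend to zero in norm, in probability.

For the first term, this is Lemma 5. For the last two, it follows from $\mathbb E\|\zeta_I\|^2\le C/N$, the Itô isometry, and the bound on $\mathbb E\sup|x_I|^2$. For the second, stop $\mathbb E[\Gamma|\mathcal F_t]$ when its modulus reaches $K>\mathbb E|\Gamma|$. This happens with probability at most $\mathbb E|\Gamma|/K$, and the stopped martingale has second moment at most $K\mathbb E|\Gamma|$. Hence
$$P\Big(\sum_k\|Z_k[\Gamma]\|^2>K^2\Big)\le2\mathbb E|\Gamma|/K.$$
Outside this event, at most $K^2/\theta^2$ indices have $\|Z_k[\Gamma]\|\ge\theta$. This proves the claim.

Apply Lemma 6 to each $a_i$, and average using the concavity of $\psi$ and the Cauchy–Schwarz inequality. Letting $N\to\infty$, then $\theta\to0$, then $\delta\to0$, we get $\|a^{z_N}\|\le\psi(r_N)+o(1)$. With (11), this gives
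$$\bar J\ge J^{\rm nc}(z_N)-o(1).$$
The sequence $z_N$ is bounded in $H^1$, so it converges weakly there to $z\in\mathcal M$. The continuous convex functional $J^{\rm nc}$ is weakly lower semicontinuous, and (b) follows.

**(b)⇒(c).** Let $\mu^0$ be the law of one uncontrolled agent, and let $\mu^z$ be the law of its best response to $z$. Identity (2) with $u=0$ and Girsanov's theorem give
$$\frac{d\mu^z}{d\mu^0}=\exp\Big(J^{\rm br}(z)-\int_0^Tf(x,z)\,dt\Big).$$
Under $\mu^z$, the process $\tilde B=x-x_0-\int((A-\Pi)x-s^z)\,dt$ is a Brownian motion. If $a^z\ne0$, let $\xi=\int_0^Ta^z\cdot d\tilde B/\|a^z\|$ and $\mathcal H=\{\xi>k\}$, where $\mathbb E[\xi|\xi>k]=\|a^z\|$. If $a^z=0$, let $\mathcal H$ be the whole path space.

Gaussian regression gives $\mathbb E[\tilde B(t)|\mathcal H]=\int_0^ta^z$. Therefore $\mu^z(\cdot|\mathcal H)$ has mean $z$, and
$$-\log\int_{\mathcal H}e^{-\int_0^Tf(x,z)dt}\,d\mu^0=J^{\rm br}(z)-\log\mu^z(\mathcal H)=J^{\rm nc}(z). \tag{12}$$

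Fix small $\kappa,\delta>0$. Put $\tau=T-\delta$ and $m_{-i}=\frac1N\sum_{k\ne i}x_k$. By Young's inequality and Lemma 2, there is $C_1$, independent of $\kappa,\delta,N$, such that for $N\ge N(\kappa)$,
$$f(x_i,m)\le f(x_i,z)+\kappa(1+|x_i|^2)+\frac{C_1}\kappa|m_{-i}-z|^2,$$
$$v_i(\tau,x)\le C_1\delta(1+|x_i|^2+|m_{-i}|^2).$$
With $\chi=\max(\delta,\mu^0(\mathcal H|\mathcal F_\tau))$, define
$$U(x_i)=\int_0^\tau\big(f(x_i,z)+\kappa|x_i|^2\big)dt+C_1\delta|x_i(\tau)|^2-\log\chi(x_i),$$
$$U_{-i}=c-J^{\rm nc}(z)+\kappa(1+T)+\frac{C_1}\kappa\int_0^\tau|m_{-i}-z|^2dt+C_1\delta\big(1+|m_{-i}(\tau)|^2\big).$$
Choose the fines
$$D_i(\tau)=U(x_i)+U_{-i}-\int_0^\tau f(x_i,m)\,dt-v_i(\tau,x(\tau))\ \ge\ \kappa.$$

Let $\mu$ be the probability law proportional to $e^{-U}\mu^0$. Before $\tau$, each agent uses the strategy, depending only on its own path, whose outcome is $\mu$. After $\tau$, the agents use (7). This profile is regular by Lemma 3.

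Suppose that agent $i$ deviates, with outcome $P'$. By (G1), the other paths up to $\tau$ keep their law, so $\mathbb EU_{-i}$ is unchanged. Theorem 1 gives
$$J_i(u_i',u_{-i})\ge\mathbb E'\Big[\tfrac12\int_0^\tau|u_i'|^2dt+U(x_i)\Big]+\mathbb EU_{-i}\ge-\log\int e^{-U}d\mu^0+\mathbb EU_{-i}. \tag{13}$$
The second step uses (G2) and the inequality $H(P'|\bar P)+\mathbb E'U\ge-\log\int e^{-U}d\bar P$, with $\bar P=\mu^0\otimes\mu^{\otimes(N-1)}$ on $\mathcal F_\tau$. Both steps are equalities without deviation. So the profile is a Nash equilibrium, and each agent's cost is the right side of (13).

We now take three limits in turn.

1. As $N\to\infty$, both $m$ and $m_{-i}$ converge on $[0,\tau]$, in mean square, to the mean of $\mu$.
2. As $\delta\to0$, $\chi\to1_{\mathcal H}$ almost surely. Since $e^{-U}\le1$, the law $\mu$ and its moments converge to those of the law proportional to $e^{-\kappa\|x\|^2}\mu^z(\cdot|\mathcal H)$.
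3. As $\kappa\to0$, the mean $z_\kappa$ of this law satisfies $\|z_\kappa-z\|=O(\kappa)$, because $1-e^{-\kappa\|x\|^2}\le\kappa\|x\|^2$. Hence $\kappa^{-1}\|z_\kappa-z\|^2\to0$.

In this iterated limit, $\mathbb EU_{-i}\to c-J^{\rm nc}(z)$. By (12), the cost tends to $c$. Also $\mathbb E\int_\tau^T|m-z|^2dt\le C\delta(1+\bar J)$, so $\mathbb E\|m-z\|^2\to0$. A diagonal choice of $\kappa$ and $\delta$ as functions of $N$ proves (c). ∎

**Remark 2.** The bound on the strategies in (d) depends on $N$, so there is no conflict with [11], [12]. The theorem of [4] is also unaffected, since it concerns solutions of the mean field equations. Such a solution gives the single point $(z,J^{\rm br}(z))$ of the limit set.

## V. Computing the Best Equilibrium

Theorem 2 reduces the search over all equilibria to a deterministic convex problem. We now restore general $\sigma$.

**Theorem 3.** The functional $J^{\rm nc}$ has a unique minimizer $z^{\rm nc}$. The infimum of $\bar J$ over Nash equilibria converges to $J^{\rm nc}(z^{\rm nc})$ as $N\to\infty$, and so does the infimum over $\epsilon_N$-Nash equilibria if $\epsilon_N\to0$. If $z^{\rm co}$ is not a mean field equilibrium, the following also hold.

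(i) $J^{\rm co}(z^{\rm co})<J^{\rm nc}(z^{\rm nc})$, and $J^{\rm nc}(z^{\rm nc})<J^{\rm br}(z^*)$ for every mean field equilibrium $z^*$.

(ii) $z^{\rm nc}$ minimizes the quadratic functional $J^{\rm br}(z)+\frac w2\|a^z\|^2$, where $w=\Psi'(y)/y>1$ and $y=\|a^{z^{\rm nc}}\|/\sigma$.

(iii) As $\sigma\to0$,
$$J^{\rm nc}(z^{\rm nc})-J^{\rm co}(z^{\rm co})=\sigma^2\Big(\log\frac{\sqrt{2\pi}\,\|a^{z^{\rm co}}\|}\sigma-1+o(1)\Big).$$

*Proof.* The functional $J^{\rm nc}\ge J^{\rm co}$ is convex, continuous and coercive on $\mathcal M$. It is strictly convex along segments on which $a^z$ varies. Along other segments it differs from $J^{\rm co}$ by a constant. So it has a unique minimizer. Bounded average cost makes $\mathbb Em$ precompact in $L^2$, and Theorem 2 gives the convergence of the infima.

For (i), let $z_t=z^*+t(z^{\rm co}-z^*)$. By convexity, $J^{\rm co}(z_t)\le J^{\rm br}(z^*)-c_0t$ for some $c_0>0$. Since $a^{z_t}=ta^{z^{\rm co}}$, Lemma 1 gives $J^{\rm nc}(z_t)-J^{\rm co}(z_t)=o(t)$. This proves the second inequality. In particular, $a^{z^{\rm nc}}\ne0$, so the first follows from $\Psi(y)>y^2/2$.

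For (ii), the two convex functionals have the same derivative at $z^{\rm nc}$. The bound $w>1$ follows from $\psi\psi'<1$.

For (iii), note that $a^z$ does not depend on $\sigma$, and $J^{\rm co}$ depends on it only through a constant. Evaluating $J^{\rm nc}$ at $z^{\rm co}$ and using Lemma 1 gives the upper bound. Strong convexity of $J^{\rm co}$ then forces $z^{\rm nc}\to z^{\rm co}$ in $H^1$. The left side of (iii) is at least $\sigma^2(\Psi(y)-y^2/2)$, with $y$ as in (ii), and Lemma 1 gives the lower bound. ∎

By (ii), the best equilibrium trajectory can be found by a search over one scalar $w$, solving a deterministic quadratic problem for each value. The weight $w=1$ corresponds to cooperation, and the constraint $a^z=0$ corresponds formally to $w=\infty$.

## VI. Case Studies

In both examples, $d=1$ and $A=0$.

*1) Tracking.* Let $f=\frac12(x-\gamma m)^2$ with $\gamma<0$ and $x_0\ne0$. Then $F$ is increasing, as in [4]. The unique mean field equilibrium solves $\ddot z=(1-\gamma)z$, and the social optimum solves $\ddot z=(1-\gamma)^2z$. Both have $z(0)=x_0$ and $\dot z(T)=0$, so they differ. For every $T$ and $\sigma$, all large games therefore have exact equilibria that every agent prefers to the mean field equilibrium, by a margin independent of $N$.

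*2) A public good.* Let $f=\frac12(m-1)^2$ and $x_0=0$. Then
$$J^{\rm nc}(z)=\tfrac12\|z-1\|^2+\sigma^2\Psi(\|\dot z\|/\sigma).$$
At the mean field equilibrium nobody contributes, and the cost is $T/2$. The social optimum costs $\frac12\tanh T$. Taking $z=1-e^{-t}$ gives
$$\min J^{\rm nc}\le\tfrac14+\sigma^2\Psi\big(1/(\sqrt2\sigma)\big)$$
for all $T$. The mean field equilibrium can thus exceed the best equilibrium cost by an arbitrarily large factor.

## VII. Conclusion

We determined the limits of the expected mean trajectory and the average cost at closed-loop equilibria of linear quadratic mean field games. Non-cooperative agents can sustain every trajectory in $\mathcal M$, and the least cost of doing so is (5). The best equilibrium is described by a convex welfare problem whose excess over the cooperative cost is the exact price of incentives. Our construction uses the observed history of each agent. The corresponding limit sets for Markov strategies and for nonlinear couplings are left open.
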